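# Sharp Bounds on Generalized Mutual Information in Terms of the Distance from Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized mutual information is the divergence from a joint law to the product of its marginals. A recent breakdown analysis assumes that, after contamination, this divergence never exceeds the divergence to the product of the uncontaminated marginals. We study the least constant $C_m$ for which the generalized mutual information of $m$ variables is at most $C_m$ times the divergence to any product law. For the power divergence of index $\lambda\in(-1,0]$ we prove that $C_m=1-m\lambda/(1+\lambda)$, which is $m+1$ for the squared Hellinger distance. For every other index $C_m$ is infinite. Among $\phi$-divergences with a twice continuously differentiable generator and $\phi''(1)>0$, we characterize those for which $C_m$ is finite and those for which it is bounded in $m$. When $\phi(0)<\infty$, the critical growth is $t\exp\sqrt{\log t}$ for finiteness, and a dimension-free bound survives down to $t\log t/\log\log t$. Under a doubling condition we find the order of $C_m$ for all $m$. Finally, we characterize the extended Bregman divergences with finite constant, for generators with a positive continuous second derivative. In both classes, only multiples of the likelihood disparity satisfy the assumed inequality for all contaminations.

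**Keywords:** Mutual Information, $\phi$-Divergence, Extended Bregman Divergence, Nearest Product Distribution, Rényi Divergence, Contamination

## 1. Introduction

Shannon's mutual information (MI) has two descriptions. It is the Kullback–Leibler divergence, or likelihood disparity (LD), from a joint law to the product of its marginals. It is also the smallest LD from the joint law to any product law. The first description gives a plug-in statistic. The second explains why that statistic measures distance from the hypothesis of independence.

Statistical generalizations usually keep the first description. Micheas and Zografos (2006) [1] use the $\phi$-divergences of Csiszár (1963) [2]. Guha et al. (2021) [3] build two-sample tests in this way, chiefly from the power divergence (PD) family of Cressie and Read (1984) [4]. Pyne (2026) [5] carries the construction over to the extended Bregman divergences of Basak and Basu (2022) [6].

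The breakdown theorems of [5] also need a form of the second description. Their Assumption (BP5) says that a contaminated joint density is no farther from the product of its own marginals than from the product of the uncontaminated marginals. It is left unproved there. We ask when it is true, and what can replace it when it is false. For a joint density $p$ with marginals $p_1,\dots,p_m$, we seek the least $C_m$ such that

$$
D(p,\;p_1\cdots p_m)\le C_m\,D(p,\;q_1\cdots q_m)\tag{1.1}
$$

for all $p$ and all densities $q_1,\dots,q_m$.

The closest earlier work concerns the Rényi divergence of order $A\in(0,1)$. Sibson (1969) [7] minimizes it over one marginal. Lapidoth and Pfister (2016) [8] and Tomamichel and Hayashi (2018) [9] minimize it over both. Burri (2024) [10] reviews these definitions. Lapidoth and Pfister observe that the true marginals need not be optimal, and they bound the minimized quantity below by a non-minimized one of a different order. At a fixed order, Sibson's formula applied one coordinate at a time gives (1.1) with constant $A^{-m}$.

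Bounds of this kind also occur in independence testing, where they come from the triangle inequality; see Batu et al. (2001) [11] and Bhattacharyya et al. (2022) [12]. For the squared Hellinger distance that argument gives $(1+\sqrt m)^2$. Neither argument applies to a general divergence. Cruz et al. (2026) [13] and Kontorovich (2026) [14] classify $\phi$-divergences by their behavior on pairs of product laws. In (1.1) the first law is arbitrary.

Our contributions are as follows. The regularity assumptions are (A1) and (A2) of Section 2.

- **(a)** We find the best constant for every power divergence and for every Rényi divergence of order $A\in(0,1)$. The exponential bound $A^{-m}$ improves to $1+m(1-A)/A$.
- **(b)** Under (A1), we give a necessary and sufficient condition for a $\phi$-divergence to satisfy (1.1) with a finite constant.
- **(c)** Under (A1), we give a necessary and sufficient condition for a constant independent of $m$. When $\phi(0)<\infty$ and a doubling condition holds, we give matching upper and lower bounds on $C_m$. For bounded divergences we compute $\lim C_m/m$.
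- **(d)** Under (A2), we determine which extended Bregman divergences have a finite constant. For every density power divergence with $\alpha>0$, Assumption (BP5) can fail by an arbitrarily large factor at any positive contamination level.

Section 2 sets up the problem and settles the case $C_m=1$. Section 3 contains the main results, on $\phi$-divergences. Section 4 treats the extended Bregman class, and Section 5 concludes. All proofs are in the Appendix.

## 2. Generalized Mutual Information and the Distance from Independence

### 2.1 Two Classes of Divergences

Densities are taken with respect to a product of $\sigma$-finite measures. Capital letters denote the corresponding laws. The $\phi$-divergence is

$$
d_\phi(p,q)=\int q\,\phi(p/q),
$$

where $\phi(0)=\phi(0+)$, $0\,\phi(0/0)=0$, and $0\,\phi(u/0)=u\phi_\infty$ with $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$. We make the following assumption.

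**(A1)** The function $\phi$ is convex and twice continuously differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$.

The growth of $\phi$ is described by

$$
G(s)=1+e^{-s}\phi(e^s),\qquad s\ge0.\tag{2.1}
$$

This function is continuous and nondecreasing, with $G(0)=1$. We set $G(s)=1$ for $s<0$ and $G(\infty)=1+\phi_\infty$.

With $A=1+\lambda$, the divergence $PD_\lambda$ has generator $\{t^A-1-A(t-1)\}/\{A(A-1)\}$, defined by continuity at $A=0,1$. Thus $PD_0=LD$ and $PD_{-1/2}=2H^2$, where $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

The extended Bregman divergence is $D^{(k)}_\psi(p,q)=\int B(p,q)$, where

$$
B(u,v)=\psi(u^k)-\psi(v^k)-(u^k-v^k)\psi'(v^k).
$$

For this class we assume the following.

**(A2)** The index $k$ is positive, and $\psi''$ is continuous and positive on $(0,\infty)$.

Differentiating in $v$ shows that

$$
B(u,v)=\int_v^u\omega(z)\,\frac{(u/z)^k-1}{k}\,dz,\qquad \omega(z)=k^2z^{2k-1}\psi''(z^k).\tag{2.2}
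$$

This formula also defines $B$ when an argument is zero. The choice $\omega\equiv1$ gives $PD_{k-1}$.

### 2.2 The Comparison Constant

From now on $m\ge2$, $\pi=p_1\cdots p_m$ is the product of the marginals of $p$, and $q=q_1\cdots q_m$ is any product density.

**Definition 2.1.** The *comparison constant* $C_m(D)$ is the supremum of $D(p,\pi)/D(p,q)$ over all $m$-fold product spaces and all $p,q$ with $0<D(p,q)<\infty$.

The generalized MI therefore satisfies

$$
\inf_qD(p,q)\le D(p,\pi)\le C_m(D)\,\inf_qD(p,q)
$$

whenever $C_m(D)$ is finite. Appending a constant coordinate shows that $C_m(D)$ is nondecreasing in $m$. The classical identity

$$
LD(p,q)=LD(p,\pi)+\sum_{i=1}^mLD(p_i,q_i)\tag{2.3}
$$

gives $C_m(LD)=1$.

In the *hybrid setting* of [5], there is a label $X\in\{0,1\}$ and a real variable $Y$ with a Lebesgue density. We say that *(BP5) holds at level $\epsilon$* if, for all hybrid densities $f$ and $g$,

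$$
D(p,\pi)\le D(p,f_Xf_Y),\qquad p=(1-\epsilon)f+\epsilon g.\tag{2.4}
$$

**Proposition 2.1.** *Let $D$ be a $\phi$-divergence satisfying (A1) or an extended Bregman divergence satisfying (A2). Fix $\epsilon\in(0,1)$. Then (BP5) holds at level $\epsilon$ if and only if $D$ is a positive multiple of $LD$. The same condition is necessary and sufficient for $C_m(D)=1$.*

Every other divergence in these classes must lose a factor in (1.1). We now determine how large that factor is.

## 3. The Comparison Constant of a $\phi$-Divergence

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\phi$, unless stated otherwise.

### 3.1 The Power Divergence Family

Write $\rho_A(p,q)=\int p^Aq^{1-A}$.

**Theorem 3.1.** *Let $0<A<1$ and $\kappa=1+m(1-A)/A$. Then*

$$
\rho_A(p,\pi)\ge\rho_A(p,q)^{\kappa},\tag{3.1}
$$

*and this bound is the best possible at every value of $\rho_A(p,q)$ in $(0,1)$. Moreover,*

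$$
C_m(PD_\lambda)=
\begin{cases}
1-\dfrac{m\lambda}{1+\lambda},&-1<\lambda\le0,\\[2mm]
\infty,&\text{otherwise.}
\end{cases}
$$

**Corollary 3.1.** *(Hellinger and Rényi divergences) We have*

$$
H^2(p,\pi)\le(m+1)\inf_qH^2(p,q).
$$

*For $0<A<1$, let $R_A=(A-1)^{-1}\log\rho_A$, and let $J_A=\inf_qR_A(p,q)$ be the Lapidoth–Pfister information of two variables. Then*

$$
J_A\le R_A(p,\pi)\le\Big(\frac2A-1\Big)J_A.
$$

*Neither upper constant can be reduced.*

The proof of (3.1) is short. It uses the known variational formula for the Rényi divergence (van Erven and Harremoës (2014) [15, Theorem 30]), which is also used in [8]. The remaining results need other methods.

### 3.2 Finiteness of the Constant

**Theorem 3.2.** *Assume (A1) and fix $m\ge2$. Then $C_m(d_\phi)<\infty$ if and only if*

$$
\phi(0)<\infty\qquad\text{and}\qquad\sup_{s\ge0}\frac{G(s+\log G(s))}{G(s)}<\infty.\tag{3.2}
$$

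*If (3.2) fails, the ratio in Definition 2.1 is unbounded already on $2\times2$ tables.*

**Remark 3.1.** Condition (3.2) permits $\phi(t)\asymp t\exp\sqrt{\log t}$. It excludes $\phi(t)\asymp t\exp\{(\log t)^\gamma\}$ for $1/2<\gamma<1$, although these generators grow more slowly than every power $t^{1+\lambda}$ with $\lambda>0$.

### 3.3 Dependence on the Number of Variables

Consider the following additional assumption.

**(A3)** We have $\phi(0)<\infty$ and $\sup_{s\ge0}G(2s)/G(s)<\infty$.

Define

$$
\Gamma_m=\sup_{1\le x\le y\le m}\ \frac{y\,G(x)}{x\,G\big(y\log(ey/x)\big)}\ \ge1.\tag{3.3}
$$

We compare the two sides of (1.1) through the total discrepancy between the marginals,

$$
T=\sum_{i=1}^mT_i,\qquad T_i=\frac12\int\frac{(p_i-q_i)^2}{p_i+q_i},\qquad\tau=\max(T,1).
$$

Note that $\tau\le m$ and $T/\tau=\min(T,1)$. The next two lemmas take the place of the identity (2.3).

**Lemma 3.1.** *Under (A1) and (A3),*

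$$
\frac T\tau\,G(\tau)\lesssim\Gamma_m\,d_\phi(p,q).
$$

**Lemma 3.2.** *Under (A1) and (A3),*

$$
d_\phi(p,\pi)\lesssim d_\phi(p,q)+\frac T\tau\,G(\tau).
$$

**Theorem 3.3.** *Assume (A1).*

*(i) If (A3) holds, then $C_m(d_\phi)\asymp\Gamma_m$, uniformly in $m\ge2$. The lower bound is attained, up to constants, by a product of Bernoulli laws contaminated at one point.*

*(ii) We have $\sup_mC_m(d_\phi)<\infty$ if and only if (A3) holds and*

$$
\inf_{x\ge1,\ u\ge1}\ \frac{G\big(xu\log(eu)\big)}{u\,G(x)}>0.\tag{3.4}
$$

**Corollary 3.2.** *Assume (A1) and $\phi(0)<\infty$. The following orders hold, and each row is realized by some generator.*

| Order of $\phi(t)$ as $t\to\infty$ | Range | Order of $C_m(d_\phi)$ |
|---|---|---|
| $t(\log t)^\gamma$ | $0\le\gamma<1$ | $m^{1-\gamma}(\log m)^{-\gamma}$ |
| $t\log t\,(\log\log t)^{-\gamma}$ | $\gamma>1$ | $(\log m)^{\gamma-1}$ |
| $t\log t\,(\log\log t)^{-\gamma}$ | $0\le\gamma\le1$ | $1$ |
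| $t(\log t)^\gamma$ | $\gamma\ge1$ | $1$ |
| $t\exp\{(\log t)^\gamma\}$ | $0<\gamma\le1/2$ | finite, but unbounded in $m$ |
| $t\exp\{(\log t)^\gamma\}$ | $1/2<\gamma\le1$ | infinite |

**Remark 3.2.** The dimension-free class extends on both sides of the Shannon growth $t\log t$. The room below it comes from the logarithm in (3.4). Moving a sum of bounded independent variables to $u$ times its variance, for large $u$, has a large-deviation cost of at least order $u\log u$ times that variance.

For bounded divergences we can identify the leading constant.

**Theorem 3.4.** *Assume (A1), $\phi(0)<\infty$ and $\phi_\infty<\infty$. Then*

$$
\lim_{m\to\infty}\frac{C_m(d_\phi)}m=\frac{\sigma}{\phi_\infty},\qquad
\sigma=\sup_{0<c<1}\frac{c\,\phi(1/c)+(1-c)\phi(0)}{\log(1/c)}.
$$

For example, triangular discrimination has $\phi(t)=(t-1)^2/(t+1)$. The numerator in $\sigma$ is then $2(1-c)/(1+c)$. Hence $\sigma=\phi_\infty=1$ and $C_m\sim m$.

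## 4. The Comparison Constant of an Extended Bregman Divergence

For the weight in (2.2), put $\Omega=\sup_{z>0}\omega(z)/\inf_{z>0}\omega(z)\in[1,\infty]$.

**Theorem 4.1.** *Assume (A2) and fix $m\ge2$.*

*(i) We have $C_m(D^{(k)}_\psi)<\infty$ if and only if $k\le1$ and $\Omega<\infty$. In that case*

$$
\Omega^{-1}\le\frac{C_m(D^{(k)}_\psi)}{1+m(1-k)/k}\le\Omega.
$$

*(ii) If $\Omega=\infty$, then for every $\epsilon\in(0,1)$ the ratio of the left side of (2.4) to the right side is unbounded. This holds even when $f$ is a product density and both $f$ and $g$ are bounded with bounded support.*

The generalized S-Bregman (GSB) family of [6] has parameters $\alpha\ge-1$ and $\lambda,\beta\in\mathbb R$. Its index is $k=A=1+\lambda(1-\alpha)$, and its weight is

$$
\omega(z)=(A\beta)^2z^{2A-1}e^{\beta z^A}+(1+\alpha)z^\alpha.\tag{4.1}
$$

**Corollary 4.1.** *(GSB family) Let $A>0$ and $(\alpha,\beta)\ne(-1,0)$. The comparison constant is finite exactly when $\alpha=0$ and one of the following holds:*

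- *$\beta=0$ and $-1<\lambda\le0$;*
- *$\beta<0$ and $-1/2\le\lambda\le0$.*

*Theorem 4.1(ii) applies whenever $\alpha\ne0$.*

**Remark 4.1.** The influence function analysis in [5] favors members with $\alpha>0$ or $\alpha=-1$. For all such members with $A>0$, Assumption (BP5) is a real restriction on the contaminating sequence, even if it is relaxed by a constant factor. This does not contradict the breakdown theorems of [5], which are conditional on that assumption.

**Remark 4.2.** The example behind Theorem 4.1(ii) changes the label probabilities, as the contamination model of [5] permits. If $k=1$ and both label probabilities are held at $1/2$, then (2.4) does hold. The reason is that the mean minimizes an average Bregman divergence; see Banerjee et al. (2005) [16].

## 5. Concluding Remarks

Within the two classes studied here, only Shannon's MI, up to scale, always equals the distance from independence. Theorems 3.2 and 4.1 identify the divergences for which the two quantities remain comparable, and Theorem 3.3 identifies the $\phi$-divergences for which the comparison is dimension-free. In the two-sample setting, a power divergence with $-1<\lambda<0$ satisfies (2.4) once its right side is multiplied by $(1-\lambda)/(1+\lambda)$.

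We have not determined the order of $C_m$ when (3.2) holds but $G$ is not doubling. Generators that violate (A1), such as that of total variation, are not covered.

## 6. Appendix

Put $\ell=\log(p/q)$, $\ell^*=\log(p/\pi)$ and $U_i=q_i/p_i$. Under $P$, almost surely, $\ell^*$ is finite and $\ell>-\infty$. Where $\ell$ is finite,

$$
\ell^*=\ell+\sum_i\log U_i.
$$

We write $\delta_{\mathbf0}$ and $\delta_{\mathbf1}$ for the point masses at $(0,\dots,0)$ and $(1,\dots,1)$. Two tools are used repeatedly.

First, assume (A1) and $\phi(0)<\infty$, and fix $a>0$. The function $\phi(t)/(\sqrt t-1)^2$ is bounded away from zero on $[0,\infty)$ and bounded above on $[0,e^a]$. For $t>e^a$ we have $\phi(t)\asymp tG(\log t)$. Therefore

$$
d_\phi(p,q)\asymp H^2(p,q)+E_P[G(\ell);\ \ell>a],\tag{6.1}
$$

with constants depending on $\phi$ and $a$. Also $P(\ell>1)\lesssim H^2(p,q)$. Both statements apply with $(\pi,\ell^*)$ in place of $(q,\ell)$.

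Second, let $\xi_i$ be independent centered variables with $|\xi_i|\le b$ and total variance at most $\nu$. Bennett's inequality [17] bounds $\Pr(\sum\xi_i\ge y)$ by $\exp\{-\nu b^{-2}h(by/\nu)\}$, where $h(u)=(1+u)\log(1+u)-u$. Since $h(u)\ge\frac u2\log(1+u)$,

$$
\Pr\Big(\sum_i\xi_i\ge y\Big)\le\Big(1+\frac{by}\nu\Big)^{-y/(2b)},\qquad y>0.\tag{6.2}
$$

### Proposition 2.1

Sufficiency follows from (2.3). Since $C_m(D)=1$ implies (2.4), it remains to show that (2.4) forces $D$ to be a multiple of $LD$.

Fix $a\in(0,1)$, $z>0$ and $0<t<1-a$. Let $\pi$ be the product of Bernoulli$(a)$ and the uniform density on $[0,1/z]$. Split this interval into three intervals $E_1,E_2,E_3$. Let $\zeta(y)$ equal $1$ on $E_1$, $0$ on $E_2$ and $-|E_1|/|E_3|$ on $E_3$. Put

$$
p(1,y)=\pi(1,y)\Big\{1+\frac{t\zeta(y)}a\Big\},\qquad p(0,y)=\pi(0,y)\Big\{1-\frac{t\zeta(y)}{1-a}\Big\}.
$$

Take $E_1$ short enough that $p$ is positive. The product of the marginals of $p$ is $\pi$.

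Obtain $q$ from $\pi$ by moving a small amount of $Y$-probability uniformly between $E_1$ and $E_2$, in either direction. Then $f=p+q-\pi$ is a density with $f_Xf_Y=q$ and $p\ge(1-\epsilon)f$. So (2.4) gives $D(p,\pi)\le D(p,q)$. The derivative of $D(p,q)$ in the amount moved must therefore vanish at zero. The interval $E_2$ contributes nothing to this derivative, since $p=\pi$ there.

For an extended Bregman divergence, (2.2) turns this condition into

$$
a\,\omega(az)\Big\{\Big(1+\frac ta\Big)^k-1\Big\}+(1-a)\,\omega((1-a)z)\Big\{\Big(1-\frac t{1-a}\Big)^k-1\Big\}=0.
$$

At $a=1/2$, strict convexity or concavity of $u^k$ rules out $k\ne1$. With $k=1$ the condition reads $\omega(az)=\omega((1-a)z)$ for all $a,z$. Hence $\omega$ is constant.

For a $\phi$-divergence, put $\chi(u)=\phi(u)-u\phi'(u)$. The condition is $a\chi(u)+(1-a)\chi(v)=0$, where $u=1+t/a$ and $v=1-t/(1-a)$. Equivalently, $\chi(u)/(u-1)=\chi(v)/(v-1)$. Every pair $0<v<1<u$ occurs, so $\chi(u)=-c(u-1)$ for a constant $c$. Differentiation gives $\phi''(u)=c/u$, as required. ∎

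### Theorem 3.1 and Corollary 3.1

We may assume $\rho=\rho_A(p,q)>0$. Let $r=p^Aq^{1-A}/\rho$. Then

$$
-\log\rho=A\,LD(r,p)+(1-A)\,LD(r,q),
$$

and both terms are nonnegative and finite. Applying (2.3) twice, and using $LD(r_i,p_i)\le LD(r,p)$, we get

$$
LD(r,\pi)=LD(r,r_1\cdots r_m)+\sum_iLD(r_i,p_i)\le LD(r,q)+m\,LD(r,p).
$$

Jensen's inequality under $r$ now gives

$$
\begin{aligned}
-\log\rho_A(p,\pi)&\le A\,LD(r,p)+(1-A)\,LD(r,\pi)\\
&\le\kappa A\,LD(r,p)+(1-A)\,LD(r,q)\le-\kappa\log\rho.
\end{aligned}
$$

This proves (3.1). Since $1-\rho^\kappa\le\kappa(1-\rho)$, it also gives $C_m(PD_{A-1})\le\kappa$.

For sharpness take $Q=\delta_{\mathbf0}$. Let $P$ put mass $1-\epsilon$ at $\mathbf0$ and mass $\epsilon/N$ at each point $(j,\dots,j)$, $1\le j\le N$. Then

$$
\rho_A(p,q)=(1-\epsilon)^A,\qquad\rho_A(p,\pi)=(1-\epsilon)^{A\kappa}+N(\epsilon/N)^{A\kappa}.
$$

Since $A\kappa>1$, the last term vanishes as $N\to\infty$. So (3.1) is sharp at every value. Letting $\epsilon\to0$ then gives $C_m(PD_{A-1})\ge\kappa$.

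The case $\lambda=0$ is (2.3). If $\lambda\le-1$ then $\phi(0)=\infty$, and if $\lambda>0$ then $G(s)\asymp e^{\lambda s}$. Both cases violate (3.2). The necessity part of Theorem 3.2, proved independently below, gives $C_m=\infty$.

The corollary follows by taking $A=1/2$, and by taking logarithms in (3.1) with $m=2$. ∎

### Theorem 3.2

*Necessity.* It suffices to treat $m=2$. Suppose first that $\phi(0)=\infty$. Let $P$ give mass $\eta$ to each off-diagonal cell of a $2\times2$ table and $1/2-\eta$ to each diagonal cell. Then $d_\phi(p,\pi)\ge\phi(4\eta)/2$. Fix $b\in(0,1/2)$ and take $Q=\mathrm{Bernoulli}(b)^{\otimes2}$. Since $\phi$ is nonincreasing on $(0,1]$,

$$
d_\phi(p,q)\le2b\,\phi(4\eta)+O(1)\qquad\text{as }\eta\to0.
$$

Hence $C_2\ge1/(4b)$ for every such $b$, and $C_2=\infty$.

Now let $\phi(0)<\infty$. For $s\ge1$ put $u=G(s)$ and $\epsilon=e^{-s}/u$. Take

$$
P=(1-\epsilon)\delta_{\mathbf0}+\epsilon\delta_{\mathbf1},\qquad Q=\mathrm{Bernoulli}(\epsilon)\otimes\mathrm{Bernoulli}(u\epsilon).
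$$

In $d_\phi(p,q)$, the cell $(1,1)$ contributes $\epsilon(u-1)$. The off-diagonal cells contribute at most $\phi(0)(1+u)\epsilon$. The cell $(0,0)$ contributes at most $\phi(1/(1-e^{-s}))\lesssim u\epsilon$. Thus $d_\phi(p,q)\lesssim\epsilon G(s)$, whereas

$$
d_\phi(p,\pi)\ge\epsilon^2\phi(1/\epsilon)=\epsilon\{G(s+\log G(s))-1\}.
$$

So $C_2<\infty$ implies (3.2).

*Sufficiency.* In this part constants may depend on $m$. Let $K$ be the supremum in (3.2). We claim that

$$
G(s+m\log u)\le K^m\max\{G(s),u\},\qquad s\ge0,\ u\ge1.\tag{6.3}
$$

This is immediate if $u\ge G(\infty)$. Otherwise choose $s'\ge s$ with $G(s')=\max\{G(s),u\}$. For $t\ge s'$ we have $G(t+\log u)\le G(t+\log G(t))\le KG(t)$. Iterating $m$ times proves (6.3).

Let $U=\max(1,U_1,\dots,U_m)$, so that $\ell^*\le\ell+m\log U$. Put $a=1+m\log4$. If $\ell^*>a$, then $\ell>1$ or $U>4$. By (6.3),

$$
G(\ell^*)\,1\{\ell^*>a\}\lesssim G(\ell)\,1\{\ell>1\}+U\,1\{U>4\}.
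$$

Furthermore,

$$
E_P[U;\ U>4]\le\sum_i\int_{q_i>4p_i}q_i\le4\sum_iH^2(p_i,q_i)\le4mH^2(p,q).
$$

Inequality (3.1) gives $H^2(p,\pi)\le(m+1)H^2(p,q)$. Two applications of (6.1) now yield $d_\phi(p,\pi)\lesssim d_\phi(p,q)$. ∎

### Lemma 3.1

Assume $T>0$ and write $d=d_\phi(p,q)$. The letter $c$ denotes constants depending only on $\phi$. Define

$$
w_i=\frac{p_i-q_i}{2(p_i+q_i)},\qquad S=\sum_i(w_i-E_Qw_i),
$$

with $0/0=0$. The summands have absolute value at most one and are independent under $Q$. We have

$$
S\le m,\qquad E_QS=0,\qquad E_QS^2\le T,\qquad E_PS=T.
$$

Put $\Lambda(y)=\frac y4\log(1+y/T)$. By (6.2), $Q(S>y)\le e^{-2\Lambda(y)}$. A change of measure gives

$$
P\{S>y,\ \ell\le\Lambda(y)\}\le e^{-\Lambda(y)}.\tag{6.4}
$$

Let $y_0=\max(T/2,a)$ and $y_j=2^jy_0$, where $a\ge4$ is an absolute constant. For $y\ge y_0$ we have $1+y/T\ge3/2$, and so

$$
e^{-\Lambda(y)}\le\frac Ty\Big(\frac32\Big)^{1-y/4}.
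$$

We can therefore fix $a$ so large that

$$
\Lambda(y_0)>1,\qquad\sum_{j\ge0}2y_je^{-\Lambda(y_j)}\le\frac T8.\tag{6.5}
$$

For $y_0\le y\le m$, put $y'=\max(y,\tau)\in[\tau,m]$. Since $y\ge\tau/2$ and $T\le\tau$, we have $\Lambda(y)\gtrsim y'\log(ey'/\tau)$. Doubling and (3.3) give

$$
G(\Lambda(y))\gtrsim\frac{y\,G(\tau)}{\tau\,\Gamma_m}.\tag{6.6}
$$

Split $\{S>y_0\}$ into the events $\{y_j<S\le2y_j\}$, which are empty unless $y_j<m$. Split each again according to whether $\ell\le\Lambda(y_j)$. Equations (6.4)–(6.6) and (6.1) yield

$$
\begin{aligned}
E_P[S;\ S>y_0]&\le\frac T8+\sum_j2y_j\,P\{y_j<S\le2y_j,\ \ell>\Lambda(y_j)\}\\
&\le\frac T8+c\,\frac{\tau\Gamma_m}{G(\tau)}\,d.
\end{aligned}\tag{6.7}
$$

If $T\ge2a$, then $y_0=T/2$. The left side of (6.7) is then at least $T/2$, because $E_PS=T$. The lemma follows in this case.

If $T<2a$, then $y_0=a$ and $\tau\le2a$. Write $T=\int S(p-q)$. On $\{p\le eq\}$ we have $(p-q)^2\lesssim q(\sqrt p-\sqrt q)^2$. By the Cauchy–Schwarz inequality, this set contributes at most $c\sqrt{Td}\le T/8+2c^2d$. The set $\{p>eq\}$ contributes at most

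$$
aP(\ell>1)+E_P[S;\ S>a]\le T/8+c\,\Gamma_md,
$$

by (6.7). Hence $T\lesssim\Gamma_md$. Since $G(\tau)/\tau\le G(2a)$, the lemma follows. ∎

### Lemma 3.2

If $T=0$ then $q=\pi$, so assume $T>0$. By doubling there is $\theta\ge1$ such that

$$
G(vs)\lesssim v^{\theta-1}G(s)\qquad(v\ge1,\ s\ge0).
$$

Put $\eta=1/(16\theta)$. We first prove a joint tail bound, of the good-$\lambda$ type introduced by Burkholder and Gundy (1970) [18]: there is $v_0=v_0(\theta)$ such that

$$
P\{\ell^*>4v\tau,\ \ell\le\eta v\tau\}\le2\,\frac T\tau\,v^{-\theta}\qquad(v\ge v_0).\tag{6.8}
$$

Set $b=\theta\log v$. Choose $v_0\ge1/\eta$ so that $1\le b\le\sqrt v/16$ and $e^{-\eta v}\le v^{-\theta}$ for all $v\ge v_0$. Let $V_i$ be $\log U_i$ clipped to $[-b,b]$, and let $W_i=(\log U_i-b)_+$. Then $\log U_i\le V_i+W_i$. On the event in (6.8) we have $\sum\log U_i>3v\tau$, so either $\sum V_i>2v\tau$ or $\sum W_i>v\tau$.

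*Moments of the clipped terms.* Put

$$
z_i=\frac{q_i-p_i}{q_i+p_i}=\tanh\Big(\frac12\log U_i\Big),\qquad\text{so that}\qquad\int z_i^2(p_i+q_i)=2T_i.
$$

Since $\tanh^2(1/2)>1/5$,

$$
(P_i+Q_i)\{|\log U_i|>1\}\le10T_i.\tag{6.9}
$$

The inequality $x\coth(x/2)\le x+2$ for $x>0$ gives $|V_i|\le3b|z_i|$. Therefore

$$
E_QV_i^2\le18b^2T_i,\qquad E_QV_i-E_PV_i\le6bT_i.
$$

Also $E_PU_i\le1$, so (6.9) gives

$$
E_PV_i\le E_Pe^{V_i}-1\le P(\log U_i<-b)\le10T_i.
$$

Thus $E_Q\sum V_i\le16bT\le v\tau$.

*Tail of the clipped sum.* Under $Q$, the centered $V_i$ are independent and bounded by $2b$. By (6.2),

$$
Q\Big(\sum_iV_i>2v\tau\Big)\le\Big(\frac{9bT}{v\tau}\Big)^{v\tau/(4b)}\le\frac T\tau\,v^{-v\tau/(8b)}=\frac T\tau\,e^{-2\eta v\tau}.
$$

Here we used $9b\le\sqrt v$, $T\le\tau$ and $v\tau/(4b)\ge1$. A change of measure gives

$$
P\Big(\sum_iV_i>2v\tau,\ \ell\le\eta v\tau\Big)\le\frac T\tau\,e^{-\eta v\tau}\le\frac T\tau\,v^{-\theta}.
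$$

*Tail of the remainder.* We have $W_i\le e^{-b}U_i\,1\{\log U_i>1\}$. By (6.9), $E_PW_i\le10T_iv^{-\theta}$. Since $v\ge16$, Markov's inequality gives $P(\sum W_i>v\tau)\le(T/\tau)v^{-\theta}$. This proves (6.8).

*Summation.* Let $v_j=2^jv_0$, and consider the events $\{4v_j\tau<\ell^*\le8v_j\tau\}$. On the part of such an event where $\ell>\eta v_j\tau$, we have $\ell>1$ and $\ell^*\le8\ell/\eta$, hence $G(\ell^*)\lesssim G(\ell)$. The other part is controlled by (6.8). Using (6.1),

$$
E_P[G(\ell^*);\ \ell^*>4v_0\tau]\lesssim d_\phi(p,q)+\frac T\tau\sum_jG(8v_j\tau)v_j^{-\theta}\lesssim d_\phi(p,q)+\frac T\tau G(\tau).
$$

Subadditivity of $H^2$ over products gives $H^2(q,\pi)\le2\min(T,1)$. Hence

$$
H^2(p,\pi)\le2H^2(p,q)+4T/\tau.
$$

Finally,

$$
E_P[G(\ell^*);\ 1<\ell^*\le4v_0\tau]\lesssim G(\tau)\,P(\ell^*>1).
$$

If $T\ge1$, the right side is at most $G(\tau)=(T/\tau)G(\tau)$. If $T<1$, it is at most a constant times $H^2(p,\pi)$. Applying (6.1) to $(p,\pi)$ with $a=1$ completes the proof. ∎

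### Theorem 3.3

*(i)* The upper bound follows from Lemmas 3.1 and 3.2, since $\Gamma_m\ge1$.

For the lower bound fix $1\le x\le y\le m$. Put $n=\max(2,\lceil y\rceil)$ and $\epsilon=x/(2y)$. Then $n\le m$, $\epsilon\le1/2$ and $x/2\le n\epsilon\le x$. On $\{0,1\}^n$ take

$$
Q=\mathrm{Bernoulli}(\epsilon)^{\otimes n},\qquad P=(1-\epsilon)Q+\epsilon\delta_{\mathbf1}.
$$

Away from $\mathbf1$ we have $p/q=1-\epsilon$. At $\mathbf1$ we have $p\le2\epsilon$ and $1\le p/q\le\epsilon^{-n}$. By doubling,

$$
d_\phi(p,q)\le\phi(1-\epsilon)+2\epsilon\,G\big(n\log(1/\epsilon)\big)\lesssim\frac xy\,G\big(y\log(ey/x)\big).
$$

It remains to show that $d_\phi(p,\pi)\gtrsim G(x)$. Each marginal of $P$ is Bernoulli$(\epsilon(2-\epsilon))$.

Suppose $x\ge160$. Since $(\sqrt{3/2}-1)^2>1/20$, we have $H^2(p_i,q_i)\ge\epsilon/20$. Thus

$$
\int\sqrt{q\pi}\le(1-\epsilon/40)^n\le e^{-x/80}.
$$

Markov's inequality applied to $\sqrt{\pi/q}$ gives $Q\{\log(q/\pi)\le x/80\}\le e^{-x/160}<1/2$. Since $p\ge q/2$, it follows that $P(\ell^*>x/160)\ge1/4$. By (6.1) and doubling, $d_\phi(p,\pi)\gtrsim G(x)$.

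Suppose $x<160$. At the point $\mathbf0$,

$$
\pi=(1-\epsilon)^{2n}\ge4^{-320},\qquad p/\pi=(1-\epsilon)^{1-n}\ge e^{1/4}.
$$

So $d_\phi(p,\pi)\ge4^{-320}\phi(e^{1/4})\gtrsim G(160)\ge G(x)$. Taking the supremum over $x$ and $y$ proves (i).

*(ii)* Condition (3.4) says exactly that $\sup_m\Gamma_m<\infty$. By (i), we need only show that $\sup_mC_m<\infty$ implies (A3). Theorem 3.2 gives $\phi(0)<\infty$.

Take $P=\frac34\delta_{\mathbf0}+\frac14\delta_{\mathbf1}$, and let $Q$ be uniform on $\{0,1\}^m$. Then

$$
d_\phi(p,q)\le\phi(0)+G(m\log2),\qquad d_\phi(p,\pi)\ge\tfrac14\{G(2(m-1)\log2)-1\}.
$$

Hence $G(2(m-1)\log2)\lesssim G(m\log2)$, uniformly in $m$. Choosing $m=\lfloor s/\log2\rfloor$ gives $G(3s/2)\lesssim G(s)$ for all large $s$. Two iterations give the doubling condition. ∎

### Corollary 3.2

Write $u=y/x$ in (3.3). If $G(s)\asymp(1+s)^\gamma$, the ratio there has order $u^{1-\gamma}\{\log(eu)\}^{-\gamma}$. This gives the first and fourth rows.

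If $G(s)\asymp s\{\log(es)\}^{-\gamma}$ for $s\ge1$, with $\gamma\ge0$, the ratio has order

$$
\frac1{\log(eu)}\Big\{1+\frac{\log(eu)}{\log(ex)}\Big\}^\gamma.
$$

This is largest at $x=1$, where it has order $\{\log(eu)\}^{\gamma-1}$. This gives the second and third rows.

If $G(s)\asymp\exp(s^\gamma)$ with $0<\gamma\le1$, doubling fails, so $C_m$ is unbounded in $m$. Also $(s+s^\gamma)^\gamma-s^\gamma\asymp s^{2\gamma-1}$ for large $s$. Hence (3.2) holds exactly when $\gamma\le1/2$.

To realize a row, take a nondecreasing $C^1$ function $w$ that equals $s$ for $s\le0$ and has the required order of $G$ at infinity. Put $\phi(t)=\int_1^tw(\log z)\,dz$. Then (A1) holds and $\phi(0)=1$. For $s\ge\log2$, the value $e^{-s}\phi(e^s)$ lies between $w(s-\log2)/2$ and $w(s)$, which have the same order at infinity in every row. ∎

### Theorem 3.4

The ratio defining $\sigma$ tends to $\phi(0)$ as $c\to1$ and to $0$ as $c\to0$. So $0<\sigma<\infty$.

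*Lower bound.* Fix $c\in(0,1)$ and put $\epsilon=m^{-1}\log(1/c)$. Take $Q=\delta_{\mathbf0}$ and $P=(1-\epsilon)\delta_{\mathbf0}+\epsilon\delta_{\mathbf1}$. As $m\to\infty$,

$$
d_\phi(p,q)\sim\epsilon\phi_\infty,\qquad d_\phi(p,\pi)\to c\,\phi(1/c)+(1-c)\phi(0).
$$

Hence $\liminf C_m/m\ge\sigma/\phi_\infty$.

*Upper bound.* Write $d=d_\phi(p,q)$ and $R=\phi_\infty\{\phi(0)+\phi_\infty\}/\sigma$. We always have $d_\phi(p,\pi)\le\phi(0)+\phi_\infty$. So if $d>R/m$, then $d_\phi(p,\pi)/d\le m\sigma/\phi_\infty$.

Assume $d\le R/m$ and fix $N>2$. Below, the $O(\cdot)$ constants depend only on $\phi$ and $N$, and $m$ is large. Put

$$
\epsilon=P(p>Nq)\le\frac{Nd}{\phi(N)},\qquad p'=\frac{p\,1\{p\le Nq\}}{1-\epsilon}.
$$

Then $\epsilon=O(1/m)$, $p'\le2Nq$ and $H^2(p,p')\le2\epsilon$. Let $\pi'$ be the product of the marginals of $p'$. By (2.3),

$$
H^2(p',\pi')\le LD(p',\pi')\le LD(p',q)\le\int\frac{(p'-q)^2}q\le(1+\sqrt{2N})^2H^2(p',q)=O(d).
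$$

Therefore $H^2(p,\pi')=O(d)$.

We have $\pi\ge c\pi'$ with $c=(1-\epsilon)^m$, and $c$ is bounded away from zero. The derivative of $v\phi(u/v)$ in $v$ is at most $\phi(0)$, by convexity. Hence

$$
d_\phi(p,\pi)\le\int c\pi'\,\phi\Big(\frac p{c\pi'}\Big)+(1-c)\phi(0).
$$

Uniformly in $t\ge0$ and in these values of $c$,

$$
c\,\phi(t/c)\le c\,\phi(1/c)+\phi'(1/c)(t-1)+O\big((\sqrt t-1)^2\big).
$$

Near $t=1$ this is Taylor's theorem. Elsewhere it follows from $\phi(t)\lesssim1+t$. Put $t=p/\pi'$, multiply by $\pi'$, pass to the limit where $\pi'=0$, and integrate. The linear term integrates to zero, so

$$
\begin{aligned}
d_\phi(p,\pi)&\le c\,\phi(1/c)+(1-c)\phi(0)+O(d)\\
&\le\sigma m\log\frac1{1-\epsilon}+O(d)\le\Big\{\frac{\sigma mN}{\phi(N)}+O(1)\Big\}d.
\end{aligned}
$$

Let $m\to\infty$ and then $N\to\infty$. ∎

### Theorem 4.1

*(ii)* Fix $a,a'>0$. Take adjacent intervals $E$ and $E'$ of lengths $1/(4a)$ and $1/(4a')$. For both labels $x$, let $q(x,y)$ equal $a$ on $E$, $a'$ on $E'$, and zero elsewhere. This is a product density. For $0<t\le\epsilon$ put

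$$
p(x,y)=q(x,y)\{1+t(2x-1)1_E(y)\}.
$$

Since $p\ge(1-\epsilon)q$, this is an $\epsilon$-contamination of $f=q$ by a bounded density of bounded support. The product of its marginals is

$$
\pi(x,y)=q(x,y)\{1+t(2x-1)/2\},
$$

so $|p-\pi|=tq/2$ everywhere. By (2.2), $B(u,v)\sim\omega(z)(u-v)^2/(2z)$ as $u,v\to z>0$. Hence, as $t\to0$,

$$
D^{(k)}_\psi(p,q)\sim\frac{t^2\omega(a)}4,\qquad D^{(k)}_\psi(p,\pi)\sim\frac{t^2\{\omega(a)+\omega(a')\}}{16}.
$$

The ratio tends to $\{1+\omega(a')/\omega(a)\}/4$. This is unbounded over $a,a'$ when $\Omega=\infty$.

*(i)* By (ii), we may assume $\Omega<\infty$. Then (2.2) gives

$$
(\inf\omega)\,PD_{k-1}\le D^{(k)}_\psi\le(\sup\omega)\,PD_{k-1},
$$

and the result follows from Theorem 3.1. ∎

### Corollary 4.1

If $\alpha>-1$ and $\alpha\ne0$, the second term of (4.1) is unbounded. If $\alpha=-1$, then $\beta\ne0$, and $\omega(z)$ tends to $0$ or $\infty$ as $z\to\infty$. In both cases $\Omega=\infty$.

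If $\alpha=0$, then $\omega\ge1$ and $A=1+\lambda$. The first term of (4.1) is bounded exactly when $\beta=0$, or when $\beta<0$ and $A\ge1/2$. Combining this with the requirement $A\le1$ from Theorem 4.1 gives the result. ∎
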